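# Sharp Feedback Thresholds for Representation Learning in Realizable Pairwise Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many interactions per user are needed to learn an item representation from implicit feedback when users are unlimited. We assume that some $k$-dimensional dot-product model ranks perfectly for every user, and that each user reveals $n^+$ preferred and $n^-$ non-preferred items, drawn independently from arbitrary user-specific distributions. A representation is scored by its pairwise ranking loss with the best user vector, and its capacity must be bounded independently of the number of items. We prove that the worst-case loss can be driven to zero if and only if $n^++n^-\ge k+2$ and $\min(n^+,n^-)>k/2$. A ReLU network whose size depends only on $k$ then suffices, whereas a dot product of dimension $k$ suffices if and only if $\min(n^+,n^-)\ge k+1$. If $n^++n^-\le k+1$, or if $k\ge2$ and each user reveals a single preferred item, the worst-case loss is that of random guessing. The results are statistical, and we make no claim about running time.

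## 1 Introduction

Recommender systems (RS) typically have very many users and know little about each of them. Collaborative filtering relies on the first fact to make up for the second. A handful of clicks cannot determine the taste of one person, but millions of such handfuls might determine a good embedding of the items.

Sidana et al. [1] study the worst case in which every user provides the same minimal numbers $n^+$ and $n^-$ of preferred and non-preferred items. They bound the pairwise ranking risk of linear functions of a given feature map, and read this bound as a consistency result. They then propose RecNet, a neural network that also learns the feature map. Their bound does not cover this learned map, and its confidence terms decrease with $n^+$ but not with the number of users. It is natural to hope for a stronger theorem, in which the learned representation is consistent at fixed $(n^+,n^-)$ as users accumulate.

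We show exactly when such a theorem is possible for noiseless $k$-dimensional preferences and models of bounded capacity. Our contribution has two parts:

1. Lower bounds for all algorithms and all numbers of users. With $n^+=n^-=n$, they give worst-case loss $1/2$ for every $n\le\lceil k/2\rceil$.
2. Positive results that meet the consistency threshold. With $n=\lceil k/2\rceil+1$, the loss of a RecNet of size $2^{O(k)}$ tends to zero, although a $k$-dimensional dot product needs $n=k+1$.

Section 2 presents the framework and the results, and Section 3 discusses earlier work. Section 4 illustrates the thresholds and Section 5 concludes. The proofs are in the Appendix.

## 2 Embedding learning from minimal feedback

Let $\mathcal I=\{1,\dots,M\}$ be the set of items. A *user* $u$ is a pair $(P_u,Q_u)$ of distributions on $\mathcal I$ with disjoint supports $\mathcal I_u^+$ and $\mathcal I_u^-$, the preferred and the non-preferred items. A *population* $\mathcal D$ is a distribution over users.

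An embedding $V\in(\mathbb R^k)^M$ *separates* two sets of items $A,B$ if some $U\in\mathbb R^k$ satisfies $\langle U,V_i\rangle>\langle U,V_{i'}\rangle$ for all $(i,i')\in A\times B$. A population is *$k$-realizable* if a single $V$ separates $\mathcal I_u^+$ from $\mathcal I_u^-$ for all its users.

The training set $S$ comes from $N$ independent users. Each contributes a *record* $z\sim P_u^{\otimes n^+}\otimes Q_u^{\otimes n^-}$, which yields the $n^+n^-$ dependent triplets of [1]. Items may repeat within a record. We assume $k,n^+,n^-\ge1$ and write
$$t=n^++n^-,\qquad n_*=\min(n^+,n^-).$$
The letter $C$ denotes absolute constants, which may differ between occurrences.

### 2.1 Learning objective

The ranking loss of a score $s:\mathcal I\to\mathbb R$ for a user $u$ is
$$\mathcal L_u(s)=\Pr[s(i)<s(i')]+\tfrac12\Pr[s(i)=s(i')],\qquad (i,i')\sim P_u\otimes Q_u .$$
This is the loss of [1], except that ties cost $1/2$, so that a constant score is not perfect.

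A learner is a possibly randomized map from $S$ to a *model* $\mathcal G$, the nonempty set of scores among which a user may choose. For example, an embedding gives the model $\mathcal G^{\rm dot}_V=\{i\mapsto\langle U,V_i\rangle:U\in\mathbb R^k\}$.

**Definition 1.** The *risk* of a model is $\mathcal R_{\mathcal D}(\mathcal G)=\mathbb E_{u\sim\mathcal D}\min_{s\in\mathcal G}\mathcal L_u(s)$. Its *capacity* is the VC dimension of the level sets $\{i:s(i)>\tau\}$, for $s\in\mathcal G$ and $\tau\in\mathbb R$.

The risk grants each user the best available score, so it measures only the shared representation. Lower bounds on it remain valid when user vectors must also be estimated. Some limit on capacity is needed, since the set of all scores has risk zero.

RecNet scores an item by $g(U\odot V_i)$, where $\odot$ is the element-wise product and $g$ is a ReLU network. With embedding dimension $d$ and $h$ hidden units, in any number of layers, its capacity is $O(d(h+1))$ by fact (F3) of the Appendix.

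The best risk attainable with unlimited users and bounded capacity is
$$\mathcal R^*(k,n^+,n^-)=\inf_{D\ge1}\ \sup_M\ \inf_N\ \inf_{\mathcal A}\ \sup_{\mathcal D}\ \mathbb E\,\mathcal R_{\mathcal D}(\mathcal A(S)).$$
Here $\mathcal A$ ranges over learners whose outputs have capacity at most $D$, and $\mathcal D$ over $k$-realizable populations. A constant score shows that $\mathcal R^*\le1/2$.

**Theorem 1.**

1. *If $t\le k+1$, or if $n_*=1$ and $k\ge2$, then $\mathcal R^*=1/2$.*
2. *If $t\ge k+2$ and $n_*>k/2$, then $\mathcal R^*=0$.*
3. *In the remaining cases, where $t\ge k+2$ and $2\le n_*\le k/2$, we have $\mathcal R^*\ge 11^{-t}/4$. If moreover $t\ge k+3$, then $\mathcal R^*\le\frac12-(2k)^{-Ck}$.*

Theorem 1 follows from Theorems 2, 3 and 5. We begin with the lower bounds.

**Theorem 2.** *Let $D\ge1$ and $0<\varepsilon<1/2$. For every $N$ and every learner of capacity at most $D$, there is a $k$-realizable population on which the expected risk is at least*

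- *(a) $\frac12-\varepsilon$, if $t\le k+1$ and $M$ is large enough in terms of $k,D,\varepsilon$;*
- *(b) $\frac12-\varepsilon$, if $n_*=1$, $k\ge2$ and $M\ge CD^2/\varepsilon^5$;*
- *(c) $11^{-t}/4$, if $n_*\le k/2$ and $M\ge CD$;*
- *(d) $(CD)^{-n_*}$, if $n_*\le k/2$ and $M\ge CD^2$.*

The proof is in Appendix B. Three consequences are worth noting.

- Below the threshold, the consistency claim of [1] cannot be extended to learned embeddings without further assumptions. Zero training loss is always attainable, yet the risk stays bounded away from zero.
- A larger network does not restore consistency. The floor in (c) persists until the capacity is proportional to the number of items.
- Negative examples cannot replace clicks. When $n^+\le n^-$, the bounds (b) and (d) do not depend on $n^-$.

### 2.2 A Neural Network model that meets the threshold

Let $p=2^{O(k)}$ be the integer of Lemma 3 in Appendix C. The learner has two phases.

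*Training phase.* Find any $V\in(\mathbb R^k)^M$ that separates the positive from the negative entries of every training record. This is empirical risk minimization for the dot product, with one free vector per user.

*Prediction phase.* Represent item $i$ by $2p$ copies of $(V_i,1)$. Writing $x^{(j)}\in\mathbb R^{k+1}$ for the $j$-th block of $x$, use the fixed dense layer
$$g(x)=\sum_{j=1}^p\mathrm{ReLU}(\mathbf 1^\top x^{(j)})-\sum_{j=p+1}^{2p}\mathrm{ReLU}(\mathbf 1^\top x^{(j)}).$$
We call the resulting RecNet model $\mathcal G_V^{\rm net}$. It contains the scores $\pm\sum_{j\le p}\mathrm{ReLU}(\ell_j(V_i))$ for all affine functions $\ell_1,\dots,\ell_p$, and its capacity is bounded in terms of $k$ alone.

**Theorem 3.** *Suppose that $t\ge k+2$, $n_*>k/2$ and $\mathcal D$ is $k$-realizable. Let $0<\varepsilon,\delta<1/2$ and*
$$N\ge\Big(M+\ln\frac1\delta\Big)\Big(\frac{2^k}{\varepsilon}\Big)^{Ck}.$$
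*With probability at least $1-\delta$, every $V$ that separates all the training records satisfies $\mathcal R_{\mathcal D}(\mathcal G_V^{\rm net})\le\varepsilon$. If $n_*\ge k+1$, the same holds for $\mathcal G_V^{\rm dot}$.*

The stronger condition for the dot product is necessary, whatever the training algorithm.

**Theorem 4.** *Suppose that $n_*\le k$ and $M\ge k+2$. There is $c=c(k,t)>0$ such that, for every $N$, every learner that outputs a $k$-dimensional dot-product model has expected risk at least $c$ on some $k$-realizable population.*

Both proofs are in Appendix C. Between the two thresholds, the training phase therefore finds an embedding that carries enough information, but the dot product with which it was trained may be unable to read it.

### 2.3 Partial learning below the threshold

The last result shows that the floor in Theorem 2(c) cannot in general be raised to $1/2$. It is proved in Appendix D.

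**Theorem 5.** *Suppose that $k\ge2$, $n_*\ge2$ and $t\ge k+3$. There is a learner of capacity $O(k)$ whose expected risk is at most $\frac12-(2k)^{-Ck}$ on every $k$-realizable population, once $N$ is large enough in terms of $M,k,t$.*

## 3 Related work

### 3.1 Learning from many small samples

Collaborative ranking with low-rank or nuclear-norm models is analyzed in [2], [3]. Those guarantees concern the whole score matrix, and they require more comparisons per user as the target error decreases. Definition 1 instead follows Baxter's model of learning a shared representation [4].

The closest work is that of Aliakbarpour et al. [5]. They prove that $k+2$ labelled examples per task suffice to learn a shared $k$-dimensional linear representation for halfspaces in the realizable case. They also note that $k+1$ do not suffice, because $k+1$ points in general position fit every labelling. Alon et al. [6] characterize the number of examples per task that empirical risk minimizers need over finite families of classes. Our proof of Theorem 3 borrows the subsampling argument of [5].

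Fixing the two class counts separately, as [1] does, changes the answer. A total of $k+2$ is no longer sufficient, and proper and improper learners have different thresholds. Moreover, the fact that every labelling fits does not stop a learner from exploiting the *frequencies* of the records. The learner of Theorem 5 does just this, even when a wrong embedding fits all possible records. Theorem 2(a) shows that with $k+1$ items per user the frequencies can be made useless too, for every output of bounded capacity.

### 3.2 Geometric and probabilistic tools

The dot-product part of Theorem 3 rests on Kirchberger's theorem [7]. The second step of Lemma 3 combines two known ideas, and we do not count it as a contribution. One is the selection of a deep subset of about half the dimension, due to Bárány et al. [8] and sharpened in [9]. The other is the piercing method of Alon and Kleitman [10].

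Lemma 2 uses the known representation of finitely exchangeable laws as signed mixtures of product laws [11]. The construction for Theorem 2(a) adapts Shamir's secret sharing [12] to real halfspaces. Lemma 4 is a circular form of Lehmann's two-sample identity [13].

## 4 Illustration of the thresholds

We report no experiments. Table 1 evaluates the thresholds at the four dimensions that [1] selects for its combined loss when predicting on shown items. These are worst-case values, not statements about those data sets.

**Table 1.** Thresholds for $n^+=n^-=n$.

| $k$ | 1 | 2 | 6 | 18 |
|---|---|---|---|---|
| Largest $n$ with $\mathcal R^*=1/2$ | 1 | 1 | 3 | 9 |
| Least $n$ for a consistent bounded RecNet | 2 | 2 | 4 | 10 |
| Least $n$ for a consistent $k$-dimensional dot product | 2 | 3 | 7 | 19 |

The intermediate regime appears only with unbalanced feedback. Take $k=6$ and $n^-=100$. One click per user gives $\mathcal R^*=1/2$, two or three clicks give $0<\mathcal R^*<1/2$, and four clicks give $\mathcal R^*=0$.

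## 5 Conclusion

For noiseless $k$-dimensional preferences, we characterized the feedback per user that permits consistent representation learning, both for models of bounded capacity and for $k$-dimensional dot products. With balanced feedback, one more item of each kind takes the worst-case risk from $1/2$ to zero.

Several questions remain. When $t=k+2$ and $2\le n_*\le k/2$, we proved that $\mathcal R^*>0$ but did not decide whether $\mathcal R^*<1/2$. We do not know whether a dot product of larger but bounded dimension can always replace the ReLU layer in Theorem 3. Finally, we did not optimize the network size or the number of users.

## Appendix A: Tools

We use three standard facts about a family of sets of VC dimension at most $D$, where $D\ge1$.

- **(F1)** [14] With probability at least $1-\delta$, an independent sample of size at least $\frac C\varepsilon(D\ln\frac2\varepsilon+\ln\frac1\delta)$ meets every set of measure at least $\varepsilon$. Such a sample is called an $\varepsilon$-net.
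- **(F2)** [15] For independent uniform signs $\epsilon_j$ on $m$ points, $\mathbb E\max_E\sum_{j\in E}\epsilon_j\le C\sqrt{Dm}$. The empirical measure $\mu_m$ of $m$ draws from $\mu$ satisfies $\mathbb E\sup_E|\mu_m(E)-\mu(E)|\le C\sqrt{D/m}$.
- **(F3)** [16] Suppose that the sets have a parameter $w\in\mathbb R^q$, and that membership of $x$ is a fixed function of the signs of $s$ polynomials of degree at most $l$ in $(x,w)$. Then one can take $D=Cq\ln(2ls)$.

For disjoint sets $A,B$, "the user $(A,B)$" has $P$ uniform on $A$ and $Q$ uniform on $B$.

**Lemma 1.** *Let $\mathcal G$ have capacity at most $D$. Let $A,B$ be random disjoint sets, each of size at least $L$, such that $A$ is uniformly distributed given $A\cup B$ and $|A|$. Then*
$$\mathbb E\min_{s\in\mathcal G}\mathcal L_{(A,B)}(s)\ge\tfrac12-C\sqrt{D/L}.$$

*Proof.* Let $\Gamma=\max_E(P(E)-Q(E))$, the maximum being over the level sets of $\mathcal G$. As $\mathcal I$ is finite, these include the sets $\{s\ge\tau\}$. For $s\in\mathcal G$,
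$$1-\mathcal L_{(A,B)}(s)=\tfrac12\,\mathbb E_{i'\sim Q}\big[P(s>s(i'))+P(s\ge s(i'))\big]\le\tfrac12+\Gamma,$$
because the middle expression equals $1/2$ when $P$ is replaced by $Q$.

By Jensen's inequality, replacing $A$ and $B$ by uniform $L$-subsets does not decrease $\mathbb E\Gamma$. Given the union of these subsets, $\Gamma=\frac1L\max_E\sum_{j\in E}\lambda_j$, where $\lambda$ is a uniform balanced sign vector on $2L$ points.

Generate $\lambda$ from independent signs $\epsilon_j$ by flipping $|\sum_j\epsilon_j|/2$ randomly chosen majority signs. This changes every partial sum by at most $|\sum_j\epsilon_j|$, whose mean is at most $\sqrt{2L}$. Now apply (F2). ∎

Write $T(\mathcal D)=\mathbb E_u[P_u^{\otimes n^+}\otimes Q_u^{\otimes n^-}]$ for the law of a record. As $N$ is unlimited, our hard populations must have exactly equal record laws. The next lemma arranges this.

**Lemma 2 (masking).** *Let $(\mathcal D_\xi)$ be finitely many populations with record laws $T_\xi$. Fix an index $\xi_0$, and put*
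$$\nu(z)=\max_\xi|T_\xi(z)-T_{\xi_0}(z)|,\qquad\kappa=\sum_z\nu(z).$$
*There are $\eta\ge(1+(2e)^t\kappa)^{-1}$ and populations $\mathcal D'_\xi=\eta\mathcal D_\xi+(1-\eta)\mathcal J_\xi$ that all have the same record law. For each added user $u$, the sets $\mathcal I_u^+$ and $\mathcal I_u^-$ lie among the positive and the negative entries, respectively, of one record $z$ with $\max_\xi T_\xi(z)>0$.*

*Proof.* Extend $T$ linearly to signed measures on users. It preserves total mass. For items $x_1,\dots,x_a$, let $P_J=|J|^{-1}\sum_{j\in J}\delta_{x_j}$. Inclusion–exclusion gives
$$\frac1{a!}\sum_{\pi}\delta_{x_{\pi(1)}}\otimes\dots\otimes\delta_{x_{\pi(a)}}=\sum_{\emptyset\ne J\subseteq\{1,\dots,a\}}(-1)^{a-|J|}\frac{|J|^a}{a!}P_J^{\otimes a},$$
where $\pi$ ranges over permutations. The absolute values of the coefficients sum to at most $2^aa^a/a!\le(2e)^a$.

Apply this identity to both halves of a record $z$ with $\nu(z)>0$. We obtain a signed measure $\omega_z$ on users of the stated kind, with total variation at most $(2e)^t$. The measure $T(\omega_z)$ is the point mass at $z$, symmetrized within each half. Set
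$$\mathcal K_\xi=\sum_{z:\,\nu(z)>0}\Big[\nu(z)\,|\omega_z|+\big(T_{\xi_0}(z)-T_\xi(z)\big)\,\omega_z\Big].$$
This measure is nonnegative by the definition of $\nu$. Since each $T_\xi$ is symmetric within each half,
$$T(\mathcal D_\xi+\mathcal K_\xi)=T_{\xi_0}+\sum_z\nu(z)\,T(|\omega_z|).$$
The right side does not depend on $\xi$ and has mass at most $1+(2e)^t\kappa$. Normalizing $\mathcal D_\xi+\mathcal K_\xi$ gives $\mathcal D'_\xi$. ∎

Suppose that populations $\mathcal D'_\xi$ share a record law, and draw $\xi$ uniformly. The output of the learner is then independent of $\xi$. Hence, for every $N$,
$$\max_\xi\ \mathbb E\,\mathcal R_{\mathcal D'_\xi}(\mathcal A(S))\ \ge\ \inf_{\mathcal G}\ \mathbb E_\xi\,\mathcal R_{\mathcal D'_\xi}(\mathcal G),\tag{1}$$
where $\mathcal G$ ranges over the permitted outputs.

In the lower bounds we may leave items unused. We may also assume that $n^+=n_*$, by exchanging the two classes and negating scores.

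## Appendix B: Proof of Theorem 2

### B.1 Part (a)

*Construction.* Fix an even integer $L$ and an integer $R$, and let $K=kRL^{k-1}+L!$. The items are the integer tuples $(j;y_1,\dots,y_j)$ with $1\le j\le L$ and all $|y_l|\le K$.

For $\xi\in\{\pm1\}^L$, a user of $\mathcal D_\xi$ is generated from the following independent uniform choices:

- polynomials $\theta_1,\dots,\theta_L$ of degree at most $k-1$, with coefficients in $\{1,\dots,R\}$;
- a sign $\sigma$;
- a vector $\lambda\in\{\pm1\}^L$ with sum zero.

The user has the $L$ items
$$x_j=\big(j;\ \theta_1(j),\dots,\theta_{j-1}(j),\ \theta_j(j)+\sigma\xi_j\lambda_jL!\big),\qquad 1\le j\le L.$$
The distribution $P$ is uniform on those with $\lambda_j=1$, and $Q$ is uniform on the others.

*Realizability.* Put $\rho=1/(3K)$ and
$$V^\xi_{(j;y)}=\Big(j,j^2,\dots,j^{k-1},\ \sum_{l\le j}\xi_l\rho^ly_l\Big)\in\mathbb R^k .$$
For a given user, the quantity
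$$\sigma\Big(\sum_{l\le j}\xi_l\rho^ly_l-\sum_{l\le L}\xi_l\rho^l\theta_l(j)\Big)$$
is an affine function of $V^\xi_{(j;y)}$. At $x_j$ it equals
$$\lambda_j\rho^jL!-\sigma\sum_{l>j}\xi_l\rho^l\theta_l(j).$$
The last sum has absolute value at most $K\rho^{j+1}/(1-\rho)<\rho^j$, so the sign of the whole expression is $\lambda_j$. Thus $V^\xi$ realizes $\mathcal D_\xi$.

Only finitely many strict inequalities are involved. We may therefore perturb $V^\xi$ so that, in addition, any $k+1$ items are affinely independent.

*The record laws are close.* Fix $\xi$ and $\xi'$. Condition on $\lambda$ and on the indices $j$ drawn for the record. Their joint law does not depend on $\xi$, and they are independent of $(\theta,\sigma)$. Let $j_1<\dots<j_r$ be the distinct indices drawn, so that $r\le k+1$. For $2\le i\le r$, define
$$\pi_i(x)=L!\prod_{i'>i}\frac{x-j_{i'}}{j_i-j_{i'}} .$$
Its degree is $r-i\le k-1$. Its coefficients are integers, because a product of distinct positive integers smaller than $L$ divides $L!$. Set
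$$\sigma'=\sigma\xi_{j_1}\xi'_{j_1},\qquad \theta'_{j_i}=\theta_{j_i}+(\sigma\xi_{j_i}-\sigma'\xi'_{j_i})\lambda_{j_i}\pi_i\quad(2\le i\le r),$$
and leave the other polynomials unchanged.

The triples $(\xi',\theta',\sigma')$ and $(\xi,\theta,\sigma)$ produce the same items $x_{j_1},\dots,x_{j_r}$, for the following reasons.

- The last coordinate of $x_{j_1}$ is preserved because $\sigma'\xi'_{j_1}=\sigma\xi_{j_1}$.
- For $i\ge2$, the last coordinate of $x_{j_i}$ is preserved because $\pi_i(j_i)=L!$.
- The change in $\theta_{j_i}$ vanishes at the later sampled indices, and the earlier items do not involve $\theta_{j_i}$.

The sign $\sigma'$ is uniform. For each $\sigma$, the map $\theta\mapsto\theta'$ translates the box $\{1,\dots,R\}^{kL}$ by an integer vector whose $\ell_1$ norm is at most some $\Lambda=\Lambda(k,L)$. Therefore $T_\xi$ and $T_{\xi'}$ are within total variation distance $\Lambda/R$, and $\kappa\le2^{L+1}\Lambda/R$.

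Apply Lemma 2. For fixed $L$, we have $\eta\to1$ as $R\to\infty$. Each added user has at most $t\le k+1$ items, which are affinely independent under $V^\xi$. Hence each $\mathcal D'_\xi$ is $k$-realizable.

*The risk.* For uniform $\xi$, the vector $(\sigma\xi_j\lambda_j)_j$ is uniform and independent of $(\theta,\lambda)$. So $\lambda$ remains a uniform balanced vector given the items $x_1,\dots,x_L$. By Lemma 1, the right side of (1) is at least $\eta(\frac12-C\sqrt{D/L})$. It remains to choose first $L$ and then $R$ large enough. ∎

### B.2 Parts (b), (c) and (d)

Let $\xi$ range over the bijections $\mathcal I\to\{1,\dots,M\}$, and put $V^\xi_i=(\xi(i),\xi(i)^2,\dots,\xi(i)^k)$. If the labels of a user change at most $k$ times along the order $\xi$, some polynomial of degree at most $k$ has these signs. Such a user is separated by $V^\xi$.

A set $B$ of $L$ items cuts the other items into at most $L+1$ maximal runs in this order, which we call *gaps*. In each of the three constructions below, the law of the pair $(A,B)$ under uniform $\xi$ is invariant under permutations of $\mathcal I$. This gives the uniformity required by Lemma 1.

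**(b)** Draw a uniform $L$-set $B$. Then draw a gap $A$ with probability $|A|/(M-L)$, and take the user $(A,B)$. Its labels change at most twice, so this population is $k$-realizable.

Given $B$, the single positive entry of the record is uniform on $\mathcal I\setminus B$ and is independent of the negative entries. The record law therefore does not depend on $\xi$.

We have $\Pr[|A|<L]\le L(L+1)/(M-L)$. Applying Lemma 1 conditionally on $|A|\ge L$, the right side of (1) is at least
$$\frac12-C\sqrt{\frac DL}-\frac{L(L+1)}{M-L}.$$
Take $L=\lceil CD/\varepsilon^2\rceil$.

**(c)** We may assume that $M$ is even. Let $\mathcal D_\xi$ consist of the single user $(A,B)$, where $A$ and $B$ are the two halves of the order $\xi$. Each of the $M^t$ records has probability at most $(2/M)^t$, so $\kappa\le2^t$. Since $t\ge2$, Lemma 2 gives
$$\eta\ge(1+(4e)^t)^{-1}\ge11^{-t}.$$
An added user has at most $n^+$ preferred items, hence at most $2n^+\le k$ label changes. Thus $\mathcal D'_\xi$ is $k$-realizable. Lemma 1 and (1) give risk at least $\eta(\frac12-C\sqrt{D/M})\ge\eta/4$.

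**(d)** Choose $L=\lceil CD\rceil$ so that the bound of Lemma 1 is at least $1/4$, and let $M\ge L(L+2)$. Fix an $L$-set $B$, and let $A$ be the first largest gap in the order $\xi$. Then $|A|\ge(M-L)/(L+1)\ge L$.

Temporarily treat $B$ as a single item, and apply Lemma 2 with $n^-=1$ to the users $(A,B)$, indexed by $\xi$. There are $(M-L)^{n^+}$ possible records, each of probability at most $((L+1)/(M-L))^{n^+}$. So $\kappa\le(L+1)^{n^+}$, and $\eta\ge(CD)^{-n^+}$.

Now give every resulting user the uniform distribution on $B$ as its $Q$. For any $n^-$, the record law is still independent of $\xi$. All these users have at most $2n^+\le k$ label changes. Finally, average the populations over uniform $B$. Lemma 1 and (1) give risk at least $(CD)^{-n^+}/4$, and the factor $1/4$ can be absorbed in $C$. ∎

## Appendix C: Proofs of Theorems 3 and 4

**Lemma 3.** *There is $p=2^{O(k)}$ with the following property. Let $a+b=k+2$ with $a,b>k/2$, and let $X,Y\subset\mathbb R^k$ be finite and nonempty. Suppose that any $a$ or fewer points of $X$ can be strictly separated by a hyperplane from any $b$ or fewer points of $Y$. Then an intersection of at most $p$ closed halfspaces contains one of $X,Y$ and is disjoint from the other.*

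*Proof. Step 1.* Consider the polytope
$$\Pi=\Big\{(\alpha,\beta)\ge0:\ \sum_{x\in X}\alpha_x=\sum_{y\in Y}\beta_y=1,\ \ \sum_x\alpha_xx=\sum_y\beta_yy\Big\}.$$
If $\Pi$ is empty, one halfspace suffices. Otherwise, note that $\Pi$ is defined by $k+2$ equations. So a vertex has at most $k+2$ nonzero coordinates, and the supports of two adjacent vertices have a union of size at most $k+3$.

By hypothesis, each vertex satisfies $|\operatorname{supp}\alpha|>a$ or $|\operatorname{supp}\beta|>b$. A vertex of the first kind and a vertex of the second kind can be neither equal nor adjacent, since $a+b+2=k+4$. The graph of a polytope is connected, so all vertices are of one kind, say the first.

Every point of $\Pi$ then has $|\operatorname{supp}\alpha|>a$. Hence any $a$ or fewer points of $X$ lie in a member of $\mathcal H$, the family of open halfspaces disjoint from $Y$. Fix such a member for each tuple.

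*Step 2.* Let $\mu$ be a distribution on $X$, and draw $k+2$ independent points from it. By Radon's theorem, they split into two parts whose convex hulls meet. The smaller part has at most $\lfloor k/2\rfloor+1\le a$ points, and the halfspace fixed for it must contain a point of the other part. A union bound over the part and the point gives
$$1\le2^{k+2}(k+2)\max_{H\in\mathcal H}\mu(H).$$

The family $\mathcal H$ has finitely many traces on $X$. By the minimax theorem, some distribution on $\mathcal H$ covers each $x\in X$ with probability at least $2^{-k-2}/(k+2)$. The sets $\{H:x\in H\}$ have VC dimension $O(k)$ by (F3). By (F1), some $2^{O(k)}$ members of $\mathcal H$ cover $X$. Their complements are the required closed halfspaces. ∎

### Proof of Theorem 3

The hypotheses allow us to choose $a\le n^+$ and $b\le n^-$ with $\{a,b\}=\{\lfloor k/2\rfloor+1,\lceil k/2\rceil+1\}$. Let $\gamma_u(V)$ be the probability that $V$ fails to separate $a$ independent draws from $P_u$ from $b$ independent draws from $Q_u$.

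Consider the intersections of $p$ halfspaces together with their complements. By (F3) and (F1), there is $m$ with $k+1\le m\le(2^k/\varepsilon)^C$ such that $m$ draws from any distribution form an $\varepsilon/4$-net for this family with probability at least $3/4$.

Suppose that $\gamma_u(V)<\frac12m^{-(a+b)}$. Draw $m$ items from $P_u$ and $m$ items from $Q_u$, and embed them by $V$. With positive probability, both samples are nets and all their subsamples of sizes $(a,b)$ are separated. Lemma 3 then gives a set $\Omega=\{\ell_1\le0,\dots,\ell_p\le0\}$ that contains one sample and avoids the other.

Say that $\Omega$ contains the negative sample. Then $P_u(V_i\in\Omega)\le\varepsilon/4$ and $Q_u(V_i\notin\Omega)\le\varepsilon/4$. The score $\sum_j\mathrm{ReLU}(\ell_j(V_i))$ is zero on $\Omega$ and positive elsewhere, so its loss is at most $\varepsilon/2$. In the other case, use the negative of this score. Markov's inequality now gives
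$$\mathcal R_{\mathcal D}(\mathcal G_V^{\rm net})\le\frac\varepsilon2+2m^{a+b}\,\mathbb E_u\gamma_u(V).\tag{2}$$

It remains to bound $\mathbb E_u\gamma_u(V)$. Take the first $a$ positive and the first $b$ negative entries of a record, and form the matrix with columns $(V_i,1)$. Separation fails exactly when some minimal linear dependence among these columns has signs agreeing with the labels. By Cramer's rule, this is determined by the signs of the at most $2^{3k+3}$ minors of the matrix.

These minors have degree $O(k)$ in $V$ and the one-hot codes of the items. By (F3), the failure events indexed by $V$ have VC dimension $O(Mk^2)$. By (F1) and the choice of $N$, with probability at least $1-\delta$, every $V$ that separates all the records has
$$\mathbb E_u\gamma_u(V)\le\varepsilon m^{-(a+b)}/4.$$
Substituting in (2) proves the first claim.

If $n_*\ge k+1$, repeat the argument with $a=b=k+1$. A vertex of $\Pi$ would use at most $k+1$ points of each sample, so $\Pi$ is empty. One halfspace then separates the two samples, and the corresponding linear score has loss at most $\varepsilon/2$. The rest is unchanged. ∎

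### Proof of Theorem 4

Use $k+2$ items, and assume $n^+\le k$. For $\xi\in\{1,2\}$, let $V^\xi$ place item $\xi$ at the centroid of a simplex formed by the other items. These points have a unique affine dependence up to scale. So the only pair of disjoint sets that $V^\xi$ fails to separate is $\{\xi\}$ and its complement.

Let $\mathcal D_\xi$ be uniform over the users $(A,A^c)$ with $2\le|A|\le k+1$ and $A^c\ne\{\xi\}$, and apply Lemma 2. Every record has at most $k$ distinct items on each side, and so does every added user. Hence $V^\xi$ realizes $\mathcal D'_\xi$. Also $\kappa\le2$.

Any embedding of these items in $\mathbb R^k$ has a Radon partition $(A,A^c)$, where we may take $A$ to be the larger side. This user has weight at least $2^{-k-2}$ in $\mathcal D_1$ or in $\mathcal D_2$. Every linear score misorders or ties one of its pairs, and so has loss at least $1/(2(k+2)^2)$. By (1), the theorem holds with
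$$c=\frac{2^{-k-4}}{(k+2)^2\,(1+2(2e)^t)}.\qquad∎$$

## Appendix D: Proof of Theorem 5

**Lemma 4.** *Let $P,Q$ be atomless distributions on a circle, and let $\Delta=\max_J|P(J)-Q(J)|$ over arcs $J$. Draw two points from each distribution, all independently. Let $\frac13-\chi$ be the probability that the $P$-points and the $Q$-points alternate. Then $\Delta^4/32\le\chi\le2\Delta^2$.*

*Proof.* Cut the circle at a point, and let $I$ be the interval between the two $P$-points. Put $\alpha=P(I)$ and $d=P(I)-Q(I)$. The probability of alternation is
$$2\,\mathbb E[Q(I)(1-Q(I))]=2\,\mathbb E[\alpha(1-\alpha)]-2\,\mathbb E[d(1-2\alpha)]-2\,\mathbb E[d^2].$$
The $P$-quantiles $v<w$ of the endpoints of $I$ are the order statistics of two uniform variables, and $\alpha=w-v$. So the first term on the right equals $1/3$.

We can write $d=\phi(w)-\phi(v)$ for a bounded function $\phi$. Then
$$\mathbb E[d(1-2\alpha)]=2\int_0^1\phi(w)\Big[\int_0^w(1-2s)\,ds-\int_0^{1-w}(1-2s)\,ds\Big]dw=0 .$$
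Hence $\chi=2\,\mathbb E[d^2]\le2\Delta^2$.

For the lower bound, take an arc $J$ with $P(J)-Q(J)=\Delta$. With probability at least $(\Delta/4)^2$, one $P$-point falls in each of the two end pieces of $J$ of $P$-mass $\Delta/4$. In that case $|d|\ge\Delta/2$. ∎

**Lemma 5.** *Let $X,Y\subset\mathbb R^k$ be strictly separable sets of $m\ge k+1$ points each, with $X\cup Y$ in general position. For each $0\le a\le k$, there is a closed halfspace $H$ whose boundary contains $a$ points of $X$ and $k-a$ points of $Y$, and which satisfies*
$$|H\cap X|-|H\cap Y|\ge\frac m{k+1}-k.$$

*Proof.* In the space $\mathbb R^{k+1}$ of affine functions, consider the arrangement of the hyperplanes $\{\ell:\ell(x)=0\}$, for $x\in X\cup Y$. Its cells are pointed cones. Each ray of the arrangement vanishes at exactly $k$ points, and two rays of a common two-dimensional face share $k-1$ zeros.

Let $w$ be positive on $X$ and negative on $Y$. By Carathéodory's theorem, $w$ is a sum of at most $k+1$ functions lying on extreme rays of the cone $\{\ell\le0\text{ on }Y\}$. One of them, $\ell_1$, is positive on a set $X'\subseteq X$ of size at least $m/(k+1)$. Its $k$ zeros lie in $Y$. Symmetrically, some $\ell_2$ is nonnegative on $X$, has $k$ zeros in $X$, and is negative on a set $Y'\subseteq Y$ of size at least $m/(k+1)$.

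The convex cones
$$\mathcal C_1=\{\ell\ge0\text{ on }X',\ \ell\le0\text{ on }Y\},\qquad \mathcal C_2=\{\ell\ge0\text{ on }X,\ \ell\le0\text{ on }Y'\}$$
contain $\ell_1$ and $\ell_2$ respectively. Both are unions of cells, and both contain the cell of $w$. Within each cone, the cells are connected through shared facets. Within each cell, the rays are connected through two-dimensional faces. Hence a path of rays joins $\ell_1$ to $\ell_2$ inside $\mathcal C_1\cup\mathcal C_2$.

Along this path, the number of zeros in $X$ goes from $0$ to $k$ in steps of at most one. It therefore equals $a$ at some ray $\ell$. Take $H=\{\ell\ge0\}$. The inequality holds because $\ell$ lies in $\mathcal C_1$ or $\mathcal C_2$ and has only $k$ zeros. ∎

### Proof of Theorem 5

*A statistic.* Choose $a,b\ge0$ with $a+b=k-1$, $a\le n^+-2$ and $b\le n^--2$. For an embedding $V$, let $\tilde P_u$ be the law of $V_i+\zeta$, where $i\sim P_u$ and $\zeta$ is independent and uniform in the unit ball. Define $\tilde Q_u$ in the same way.

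Let $Z$ consist of $a$ draws from $\tilde P_u$ and $b$ draws from $\tilde Q_u$. Almost surely, $Z$ spans a flat of codimension two. The angle around this flat maps $\tilde P_u$ and $\tilde Q_u$ to atomless distributions on a circle. Let $\chi_{u,Z}$ and $\Delta_{u,Z}$ be the corresponding quantities of Lemma 4, and put $\Psi(V)=\mathbb E_{u,Z}\,\chi_{u,Z}$.

The alternation event uses $a+2$ positive and $b+2$ negative draws. Hence $\Psi(V)=\mathbb E_z\psi_V(z)$ for a known function $\psi_V$ of one record, with $|\psi_V|\le1$.

*A large value certifies a good model.* Call an intersection of two closed halfspaces a *wedge*. Let $\mathcal G_V$ consist of the scores $\pm\mathbf 1[V_i\in W]$ over all wedges $W$. Its capacity is $O(k)$ by (F3). For a given $W$, the better sign has loss
$$\tfrac12-\tfrac12\big|P_u(V_i\in W)-Q_u(V_i\in W)\big|.$$
Up to a null set, an arc corresponds to a wedge or to the complement of one. Translates of wedges are wedges, so averaging over $\zeta$ gives
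$$\Delta_{u,Z}\le\max_W\big|P_u(V_i\in W)-Q_u(V_i\in W)\big|.$$
Since $\chi\le2\Delta^2\le2\Delta$, we obtain, for every $V$,
$$\mathcal R_{\mathcal D}(\mathcal G_V)\le\tfrac12-\tfrac14\Psi(V).\tag{3}$$

*A large value exists.* Let $V^*$ realize $\mathcal D$. There are finitely many pairs $(\mathcal I_u^+,\mathcal I_u^-)$. We may therefore scale $V^*$ so that the supports of $\tilde P_u$ and $\tilde Q_u$ are strictly separable for every $u$.

Fix $u$, and draw $m=\lceil Ck^3\rceil$ points from each of these two laws. Almost surely they are in general position. By (F2), with probability at least $1/2$, both empirical measures are accurate to within $1/(8(k+1))$ on all halfspaces. The halfspace of Lemma 5 then satisfies
$$\tilde P_u(H)-\tilde Q_u(H)\ge\frac1{2k+2}.$$
Its boundary contains $a$ positive and $b+1$ negative sample points. Drop one of the negative points. Around the flat spanned by the remaining $k-1$, the halfspace $H$ corresponds to a half circle.

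There are at most $m^{k-1}$ subsamples of sizes $(a,b)$, and each is distributed as $Z$. Therefore
$$\Pr\Big[\Delta_{u,Z}\ge\frac1{2k+2}\Big]\ge\frac12\,m^{1-k}.$$
Lemma 4 now gives $\Psi(V^*)\ge(2k)^{-Ck}$.

*The learner.* Let $\hat T$ be the empirical law of the records. Choose $\hat V$ maximizing $\sum_z\hat T(z)\psi_V(z)$ to within $1/N$, and output $\mathcal G_{\hat V}$. Then
$$\Psi(\hat V)\ge\Psi(V^*)-2\|\hat T-T(\mathcal D)\|_1-\frac1N,\qquad \mathbb E\|\hat T-T(\mathcal D)\|_1\le\sqrt{M^t/N}.$$
For large $N$, inequality (3) completes the proof. ∎
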